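# Jacobi Theory and the Second-Order Connection between MP and DPP for Stochastic Recursive Control with Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function along an optimal trajectory of a stochastic recursive control problem with $C^2$ data, a compact convex control domain and possibly degenerate noise. Once the linearized system has become controllable, the value function is differentiable along the trajectory. Under structural conditions (chiefly an uncontrolled diffusion, a drift affine in the control and a generator strongly convex in it), the trajectory can then neither branch nor cross another optimal one. If the control is also interior, there are no conjugate points: the indefinite stochastic Riccati equation of the second variation is solvable. Under the same structural conditions, for almost every initial state the value function is twice differentiable along the trajectory at almost every time, and both classical adjoint relations hold. For interior controls its Hessian solves the Riccati equation up to an increasing process. A smooth example shows that the Hessian can nevertheless differ from the minimum of the second variation.

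## I. INTRODUCTION

The maximum principle (MP) produces adjoint processes $(p,k)$, and the dynamic programming principle (DPP) produces a value function $V$. If $V$ is smooth, then along an optimal pair $(\bar X,\bar u)$

$$p(s)=V_x(s,\bar X(s)),\qquad k(s)=V_{xx}(s,\bar X(s))\,\sigma(s,\bar X(s),\bar u(s)).\tag{1}$$

See Bensoussan [1], and Shi [22] for recursive costs. With degenerate noise $V$ need not be smooth. Nie, Shi and Wu [17] replaced the first relation by

$$D_x^{1,-}V(s,\bar X(s))\subset\{p(s)\}\subset D_x^{1,+}V(s,\bar X(s)),\tag{2}$$

and showed that both inclusions can be strict. Second-order inclusions, involving the linear second-order adjoint process $P$, are given in [26], [18] and extended in [12], [23], [13], [9]. These inclusions do not say whether an optimal trajectory actually meets the singularities of $V$.

Much more is known in the deterministic calculus of variations with a smooth, strongly convex Lagrangian [5]–[8]. After the initial time:

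- (a) $V$ is differentiable along each minimizer;
- (b) minimizers neither branch nor cross;
- (c) there are no conjugate points, so the Riccati equation of the second variation is solvable;
- (d) $V$ is twice differentiable along the minimizer;
- (e) its Hessian is the solution of that Riccati equation.

The classical proofs solve the Hamiltonian system from Cauchy data $(\bar X(s),p(s))$. This is unavailable in stochastic control, because $k$ is a further unknown. Briani and Cardaliaguet [3] obtained uniqueness after the initial time for potential mean field games, with nondegenerate noise. Sun, Xiong and Yong [24] solved indefinite Riccati equations with random coefficients for uniformly convex functionals, whereas optimality only makes the second variation nonnegative.

This paper examines (a)–(e) without nondegeneracy of the noise, convexity in the state or smallness of the horizon. As in [17], an optimal control is assumed given. For $C^2$ data and every initial state, we prove (a) from the time the linearized system becomes controllable. Under the structural hypothesis (H2) below we prove (b) from that time on, and also (c) for interior controls. Under (H2) we prove (d) and both relations in (1) for almost every initial state, at almost every time, with no controllability assumption. Property (e) is false, and for interior controls we give a substitute.

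The main tool is a modulus of continuity of $V_x$ along the trajectory which almost surely satisfies Osgood's uniqueness condition. It takes the place of the Cauchy problem. Deriving such estimates from perturbed minimizers goes back to Mather [16] and Evans and Gomes [10].

Section II contains the problem and preliminary estimates. Section III contains the results and the example, and Section IV lists what remains open.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Fix $t\in[0,T)$. Let $W$ be a $d$-dimensional Brownian motion on $[t,T]$ with augmented filtration $(\mathcal F_s)$, and write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$. Let $U\subset\mathbb R^m$ be compact and convex. Admissible controls are progressively measurable and $U$-valued. Consider

$$\begin{cases}dX=b(s,X,u)ds+\sigma(s,X,u)dW,&X(t)=x\in\mathbb R^n,\\ -dY=f(s,X,Y,Z,u)ds-Z\,dW,&Y(T)=\phi(X(T)),\end{cases}\tag{3}$$

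with $Y$ scalar.

**Problem (RSOCP).** Minimize $J(t,x;u):=Y(t)$. The infimum is denoted by $V(t,x)$.

The following is assumed throughout.

**(H1)** The functions $b,\sigma,f,\phi$ and their derivatives of order at most two in $(x,y,z,u)$ are jointly continuous. The first derivatives in $(x,y,z)$ and all second derivatives are bounded, and $|b_u|+|\sigma_u|+|f_u|\le C(1+|x|)$.

From Theorem 3.2 on we also assume:

**(H2)** The function $\sigma$ is bounded and independent of $u$. The function $b$ is affine in $u$, with $b_u$ bounded. The derivative $f_u$ is independent of $z$, and $f_{uu}\ge\kappa I$ for some $\kappa>0$.

Superscripts $j$ denote columns. Along a solution of (3), define

$$\begin{aligned}-dp&=\Big[b_x^\top p+f_x+f_yp+\sum_j\big(\sigma_x^{j\top}(k^j+f_{z_j}p)+f_{z_j}k^j\big)\Big]ds-k\,dW,\\ dq&=q\,(f_y\,ds+\langle f_z,dW\rangle),\qquad p(T)=\phi_x(X(T)),\quad q(t)=1,\end{aligned}$$

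and put $H_u=f_u+b_u^\top p+\sum_j\sigma_u^{j\top}(k^j+f_{z_j}p)$.

**Remark 2.1.** The cost in [17] is $-Y(t)$. After that change of sign, its adjoint triple is $(qp,\,q,\,q(k+pf_z^\top))$. Thus (1) and (2) are the relations of [22] and [17].

Let $\mathcal G_{s,r}[\eta]$ be the value at $s$ of the backward equation in (3) with terminal value $\eta$ at time $r$. We use this part of the DPP.

**Proposition 2.1** ([19], [4]). *The function $V$ is continuous. For $s\le r$, any admissible $u$, and any solution $X$ of the state equation on $[s,T]$ with $X(s)\in L^2(\mathcal F_s)$,*

$$V(s,X(s))\le\mathcal G_{s,r}[V(r,X(r))].$$

Let $(X',Y',Z')$ solve (3) on $[s,T]$ with an admissible control $u'=u+v$, from an $\mathcal F_s$-measurable point with finite moments. Hats denote differences, so that $\hat X=X'-X$.

**Lemma 2.1.** *There is a constant $L$, depending only on the data, such that $|p|\le L$ and*

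$$\Big|\hat Y(s)-\langle p(s),\hat X(s)\rangle-\mathbb E_s\!\int_s^T\!\frac{q(r)}{q(s)}\langle H_u,v\rangle dr\Big|\le L|\hat X(s)|^2+L(1+|X(s)|^2)\|v\|^2,\tag{4}$$

*where $\|v\|$ is the essential supremum of $|v|$ on $[s,T]\times\Omega$.*

*Proof.* Standard estimates [2] bound $p$ and the conditional moments of $\int_s^T|k|^2dr$. For $a\ge2$ they also give

$$\mathbb E_s\Big[\sup|\hat X|^a+\sup|\hat Y|^a+\Big(\int_s^T|\hat Z|^2dr\Big)^{a/2}\Big]\le C_a\big(|\hat X(s)|+(1+|X(s)|)\|v\|\big)^a.$$

Let $\varrho^b,\varrho^{\sigma^j},\varrho^f,\varrho^\phi$ be the first-order Taylor remainders of the coefficients. Put

$$\tilde Y=\hat Y-\langle p,\hat X\rangle,\qquad\tilde Z^j=\hat Z^j-\langle k^j,\hat X\rangle-\langle p,\sigma^j(r,X',u')-\sigma^j(r,X,u)\rangle.$$

Itô's formula gives $\tilde Y(T)=\varrho^\phi$ and

$$\begin{aligned}-d\tilde Y&=\big[f_y\tilde Y+\langle f_z,\tilde Z\rangle+\langle H_u,v\rangle+\varrho\big]dr-\tilde Z\,dW,\\ \varrho&=\langle p,\varrho^b\rangle+\sum_j\langle k^j+f_{z_j}p,\varrho^{\sigma^j}\rangle+\varrho^f.\end{aligned}\tag{5}$$

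Here $|\varrho|\le C(1+|k|)(|\hat X|^2+|v|^2)+C(|\hat Y|^2+|\hat Z|^2)$ and $|\varrho^\phi|\le C|\hat X(T)|^2$. Solve (5) with the integrating factor $q$ and apply Hölder's inequality. $\square$

By (4), each $J(s,\cdot;u)$ is $L$-Lipschitz and becomes concave after subtracting $L|\cdot|^2$. Both properties pass to $V(s,\cdot)$. Convex variations in (4) also give Peng's local MP [21] for an optimal control $\bar u$:

$$\langle H_u(s),u-\bar u(s)\rangle\ge0\quad\text{for all }u\in U,\ \text{a.e. }s,\ \text{a.s.}\tag{6}$$

**Lemma 2.2.** *For any solution of (3), the process $\Delta(s)=Y(s)-V(s,X(s))$ is continuous and nonnegative, and*

$$\mathbf P\big(\sup_s\Delta(s)>\lambda\big)\le C(\Delta(t)/\lambda)^{1/2},\qquad\lambda>0.\tag{7}$$

*Proof.* Nonnegativity is Proposition 2.1 with $r=T$. For $s\le r$, linearize $f$ between the backward solutions with terminal values $Y(r)$ and $V(r,X(r))$. This gives

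$$\Delta(s)\ge\mathbb E_s[\gamma_{s,r}\Delta(r)],\tag{8}$$

where $\gamma_{s,r}$ is defined like $q(r)/q(s)$, with $(f_y,f_z)$ averaged over the segment between the two solutions.

By backward induction and comparison, Proposition 2.1 with $s=t$ remains true when $r$ is a stopping time $\tau$ with finitely many values. Hence so does (8). Since $\mathbb E\gamma_{t,\tau}^{-1}\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\Delta(\tau)^{1/2}\le C\Delta(t)^{1/2}$. Take for $\tau$ the first point of a finite grid at which $\Delta>\lambda$, or $T$ if there is none, and refine the grid. $\square$

For an optimal control, (7) gives $\bar Y(s)=V(s,\bar X(s))$. Applying (4) with $v=0$ and using continuity, we obtain a uniform version of the right inclusion in (2). Almost surely, for all $s$ and $y$,

$$V(s,\bar X(s)+y)\le V(s,\bar X(s))+\langle p(s),y\rangle+L|y|^2.\tag{9}$$

The next lemma is a form of Osgood's criterion.

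**Lemma 2.3.** *Let $w\ge0$ be nondecreasing with $\liminf_{\rho\downarrow0}w(\rho)/\rho<\infty$, and let $a\ge1$. For each $\rho_0>0$ there is $\eta_0>0$ with the following property. Suppose $\zeta$ is absolutely continuous on an interval of length at most $T$, vanishes at some point, and satisfies*

$$|\dot\zeta|\le a\,w(a(|\zeta|+\eta))\quad\text{a.e.}$$

*for some $\eta\in[0,\eta_0]$. Then $|\zeta|\le\rho_0$.*

*Proof.* Choose $\lambda>0$ and numbers $0<\rho_i\le\rho_{i-1}/2$ with $w(a\rho_i)\le\lambda\rho_i$ for $i\ge1$. The function $|\zeta|+\eta$ needs time at least $1/(2a\lambda)$ to cross $[\rho_i/2,\rho_i]$ in either direction. Take $\eta_0=\rho_N/2$ with $N>2a\lambda T$. $\square$

"Twice differentiable at a point" means having a second-order Taylor expansion there. We use Alexandrov's theorem in the following form.

**Proposition 2.2** ([25, Theorem 14.25]). *A convex function $g$ on $\mathbb R^n$ is twice differentiable almost everywhere. At each such point $y$,*

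$$\partial g(y+\xi)=g_x(y)+g_{xx}(y)\xi+o(|\xi|),$$

*uniformly over the subgradients.*

## III. MAIN RESULTS

Recall that $\pi\in D_x^{1,+}V(s,y)$ if $V(s,y+\xi)\le V(s,y)+\langle\pi,\xi\rangle+o(|\xi|)$. Likewise $(\pi,\Gamma)\in D_x^{2,+}V(s,y)$ if

$$V(s,y+\xi)\le V(s,y)+\langle\pi,\xi\rangle+\tfrac12\langle\Gamma\xi,\xi\rangle+o(|\xi|^2).$$

Sub-jets are defined by the reverse inequalities. For fixed $\pi$, the set of such $\Gamma$ is closed.

From now on $\bar u$ is optimal for $(t,x)$, and coefficients without arguments are evaluated along its solution. The linearized system is

$$dX_1=(b_xX_1+b_uv)ds+\sum_j(\sigma_x^jX_1+\sigma_u^jv)dW^j.\tag{10}$$

Let $\Phi$ be its fundamental matrix for $v=0$, with $\Phi(t)=I$. Put $\delta(s)=\operatorname{dist}(\bar u(s),\mathbb R^m\setminus U)$ and

$$\Pi(s)=\int_t^s\delta\,\Phi^{-1}\Big[\Big(b_u-\sum_j\sigma_x^j\sigma_u^j\Big)dr+\sum_j\sigma_u^j\,dW^j\Big].$$

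**Definition 3.1.** If $D_x^{2,-}V(t,x)\ne\emptyset$, put $\Omega_s=\Omega$ for all $s\in[t,T]$. Otherwise let $\Omega_s\in\mathcal F_s$ be the event that the columns of the matrices $\Pi(r)$, $t\le r\le s$, span $\mathbb R^n$.

**Remark 3.1.** The first case covers almost every $x$, by Proposition 2.2. If $\sigma_u=0$, the spanning condition says that the controllability Gramian $\int_t^s\delta^2\Phi^{-1}b_ub_u^\top\Phi^{-\top}dr$ is invertible.

For instance, take $b=b_0(s,x)+u$, $\sigma=\sigma(s,x)$ and $f=f_0(s,x,y,z)+\frac12|u|^2$, with $U$ a large ball centred at $0$. The bound on $p$ does not depend on $U$, so (6) gives $\bar u=-p\in\operatorname{int}U$. Then $\Omega_s=\Omega$ for every $x$ and every $s>t$, however degenerate $\sigma$ is.

**Theorem 3.1** (differentiability). *Let (H1) hold and fix $s_0\in[t,T]$. Define*

$$\mu(\rho)=\sup\big\{|\pi-p(s)|:\ s\in[s_0,T],\ |y-\bar X(s)|\le\rho,\ \pi\in D_x^{1,+}V(s,y)\big\}.$$

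*Almost surely on $\Omega_{s_0}$,*

$$\ell:=\liminf_{\rho\downarrow0}\mu(\rho)/\rho<\infty.\tag{11}$$

*In particular, a.s. on $\Omega_{s_0}$ and simultaneously for all $s\in[s_0,T]$, the function $V(s,\cdot)$ is differentiable at $\bar X(s)$ and both inclusions in (2) are equalities.*

*Proof.* **Step 1: variations that span.** In the first case of Definition 3.1, let $\xi_1,\dots,\xi_n$ be a basis of $\mathbb R^n$, and put $v_i=0$ and $a_i=\xi_i$. In the second case put $\xi_i=0$, and let $(v_i,a_i)$ enumerate the pairs

$$(\delta\mathbf 1_{[t,r]}e_l,\ \Pi(r)e_l),\qquad r\in[t,s_0]\cap\mathbb Q,\quad1\le l\le m.$$

In both cases $\bar u+\varepsilon v_i$ is admissible for $|\varepsilon|\le1$. By variation of constants, the solution of (10) with data $(\xi_i,v_i)$ equals $\Phi(s)a_i$ for $s\ge s_0$.

Fix $\beta>0$. On $\Omega_{s_0}$ the vectors $a_i$ span $\mathbb R^n$, and $\Phi$ is continuous and invertible. Hence there are constants $N$ and $c>0$ such that

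$$\min_{s\in[s_0,T]}\ \min_{|\theta|=1}\ \max_{i\le N}|\langle\theta,\Phi(s)a_i\rangle|\ge3c\tag{12}$$

on $\Omega_{s_0}$, outside an event of probability at most $\beta$.

Let $(X^{i,\pm},Y^{i,\pm})$ correspond to $(x\pm\varepsilon\xi_i,\bar u\pm\varepsilon v_i)$, and put $y^{i,\pm}=X^{i,\pm}-\bar X$. By (H1),

$$\mathbb E\sup_s|y^{i,\pm}|^2\le C\varepsilon^2,\qquad\mathbb E\sup_{s\ge s_0}|y^{i,\pm}(s)\mp\varepsilon\Phi(s)a_i|^2\le C\varepsilon^4.\tag{13}$$

**Step 2: the variations are nearly optimal.** Add (4) at time $t$ for the two signs. The linear terms cancel, so

$$Y^{i,+}(t)+Y^{i,-}(t)\le2V(t,x)+C\varepsilon^2.$$

For small $\varepsilon$ we also have $V(t,x+\varepsilon\xi_i)+V(t,x-\varepsilon\xi_i)\ge2V(t,x)-C\varepsilon^2$, either by the sub-jet assumption or because $\xi_i=0$. The gaps $\Delta^{i,\pm}$ of Lemma 2.2 are nonnegative. Therefore

$$\Delta^{i,\pm}(t)\le C\varepsilon^2.\tag{14}$$

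**Step 3: from finitely many points to a ball.** The function

$$\psi_s(y)=V(s,\bar X(s))+\langle p(s),y\rangle+L|y|^2-V(s,\bar X(s)+y)$$

is convex, and it is nonnegative by (9). After $s_0$ all the controls equal $\bar u$. So (4) and continuity give, for all $s\ge s_0$,

$$\psi_s(y^{i,\pm}(s))\le\Delta^{i,\pm}(s)+2L|y^{i,\pm}(s)|^2.$$

By (7), (13) and (14), there is $\lambda$ such that, for each small $\varepsilon$, the following hold on $\Omega_{s_0}$ outside an event of probability at most $3\beta$: inequality (12), and

$$\psi_s(y^{i,\pm}(s))\le\lambda\varepsilon^2,\qquad|y^{i,\pm}(s)\mp\varepsilon\Phi(s)a_i|\le c\varepsilon\qquad(s\ge s_0,\ i\le N).$$

On this event the support function of $\{y^{i,\pm}(s)\}$ is at least $2c\varepsilon$ on the unit sphere. The convex hull of these points therefore contains the ball of radius $2c\varepsilon$ about $0$, and $0\le\psi_s\le\lambda\varepsilon^2$ on that ball. So the subgradients of $\psi_s$ on the ball of radius $c\varepsilon$ have norm at most $\lambda\varepsilon/c$. Consequently

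$$\mu(c\varepsilon)\le(\lambda c^{-2}+2L)\,c\varepsilon.$$

By Fatou's lemma for events, this holds for infinitely many $\varepsilon\in\{2^{-j}\}$ on $\Omega_{s_0}$, outside an event of probability at most $3\beta$. Since $\beta$ is arbitrary, (11) follows.

As $\mu$ is nondecreasing, (11) gives $\mu(0)=0$. A semiconcave function with a single supergradient at a point is differentiable there. $\square$

**Remark 3.2.** Example 3.1 of [17] satisfies (H1) and has strict inclusions in (2). There $\Pi\equiv0$ and the initial sub-jet is empty. So the restriction to $\Omega_{s_0}$ cannot be dropped.

Under (H2), let $\alpha(s,x,y,\pi)$ be the unique minimizer over $U$ of $\langle\pi,b(s,x,u)\rangle+f(s,x,y,0,u)$, and put

$$G(s,x,y,\pi)=b(s,x,\alpha(s,x,y,\pi)).$$

By strong convexity, $G$ is continuous, and Lipschitz in $(x,y,\pi)$ on $\{|\pi|\le L+1\}$ uniformly in $s$. It is the $\pi$-gradient of the minimum, which is concave in $\pi$. By (6), every optimal trajectory satisfies

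$$d\bar X=G(s,\bar X,V(s,\bar X),p)ds+\sigma(s,\bar X)dW.\tag{15}$$

**Theorem 3.2** (no branching or crossing). *Let (H1), (H2) hold and fix $s_0\in[t,T]$. Let $X'$ be an optimal trajectory from any $(t,x')$, driven by the same $W$. Almost surely on $\Omega_{s_0}$, either $X'=\bar X$ throughout $[s_0,T]$, or $X'(s)\ne\bar X(s)$ for every $s\in[s_0,T]$.*

*Proof.* By (15), the difference $\hat X=X'-\bar X$ satisfies

$$d\hat X=e\,ds+\sum_j\Sigma^j\hat X\,dW^j,\qquad\Sigma^j=\int_0^1\sigma_x^j(s,\bar X+\theta\hat X)d\theta.$$

By (9), the adjoint process of $X'$ lies in $D_x^{1,+}V(s,X'(s))$. Hence $|e|\le Cw(|\hat X|)$ on $[s_0,T]$, where $w(\rho)=\rho+\mu(\rho)$.

Let $dM=\sum_j\Sigma^jM\,dW^j$ with $M(t)=I$. Since the $\Sigma^j$ are bounded,

$$\mathbb E\sup_s(|M|^2+|M^{-1}|^2)\le C.\tag{16}$$

The process $\zeta=M^{-1}\hat X$ is absolutely continuous, with $\dot\zeta=M^{-1}e$. By (11), Lemma 2.3 applies path by path with $\eta=0$. If $\zeta$ vanishes anywhere on $[s_0,T]$, it vanishes on the whole interval. $\square$

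We now turn to the second variation under (H2). Call $\bar u$ *interior* if $\delta>0$ almost everywhere on $[t,T]\times\Omega$. Put $B=b_u$, $R=f_{uu}$ and

$$\begin{aligned}E\xi&=\big(\xi,\ \langle p,\xi\rangle,\ (\langle k^j+\sigma_x^{j\top}p,\xi\rangle)_{j\le d}\big),\\ S&=\sum_ip_ib^i_{ux}+f_{ux}+f_{uy}p^\top,\\ Q&=\sum_ip_ib^i_{xx}+\sum_{i,j}(k^{ij}+f_{z_j}p_i)\sigma^{ij}_{xx}+E^\top(D^2_{(x,y,z)}f)E.\end{aligned}$$

The processes $B,S,R,R^{-1}$ are bounded, and $|Q|\le C(1+|k|^2)$. The *accessory problem* at time $s$ is to minimize

$$\mathcal Q_s(\xi,v)=\mathbb E_s\Big[\int_s^T\frac{q(r)}{q(s)}\big(\langle QX_1,X_1\rangle+2\langle SX_1,v\rangle+\langle Rv,v\rangle\big)dr+\frac{q(T)}{q(s)}\langle\phi_{xx}X_1(T),X_1(T)\rangle\Big].$$

Here $X_1$ solves (10) with $X_1(s)=\xi$, and $v$ is progressive with all moments of $\int|v|^2dr$ finite. For symmetric matrices $\Gamma,\Theta^j$ define

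$$\begin{aligned}\mathcal L(\Gamma,\Theta)&=f_y\Gamma+b_x^\top\Gamma+\Gamma b_x+\sum_j\big[\sigma_x^{j\top}\Gamma\sigma_x^j+f_{z_j}\Theta^j\\&\qquad+\sigma_x^{j\top}(\Theta^j+f_{z_j}\Gamma)+(\Theta^j+f_{z_j}\Gamma)\sigma_x^j\big],\\ \mathcal R(\Gamma)&=(B^\top\Gamma+S)^\top R^{-1}(B^\top\Gamma+S).\end{aligned}$$

The Riccati equation of the accessory problem is

$$-d\Gamma=[\mathcal L(\Gamma,\Theta)+Q-\mathcal R(\Gamma)]ds-\sum_j\Theta^jdW^j,\qquad\Gamma(T)=\phi_{xx}.\tag{17}$$

No sign is assumed for $Q$ or $\phi_{xx}$. Deleting $\mathcal R$ gives Hu's second-order adjoint equation [11], whose solution we denote by $P$.

**Theorem 3.3** (no conjugate points). *Let (H1), (H2) hold, let $\bar u$ be interior, and fix $s_0\in[t,T]$. On $\Omega_{s_0}$, equation (17) has an adapted solution on $[s_0,T]$, with $\Gamma$ continuous and $\int_{s_0}^T|\Theta|^2ds<\infty$ a.s. For each $s\in[s_0,T]$, a.s. on $\Omega_{s_0}$,*

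$$\langle\Gamma(s)\xi,\xi\rangle=\operatorname*{ess\,inf}_v\mathcal Q_s(\xi,v),\qquad\Gamma(s)\le P(s),\qquad(p(s),\Gamma(s))\in D_x^{2,+}V(s,\bar X(s)).$$

*Proof.* **Step 1: linear feedbacks.** For a bounded progressive $m\times n$ matrix $K$, let $\Phi_K$ be the fundamental matrix of (10) with $v=KX_1$. Suppose $dD=dF+\sum_j\Theta^jdW^j$ is a symmetric semimartingale, with $F$ of finite variation. By Itô's formula, $q\Phi_K^\top D\Phi_K$ is a local martingale plus the integral of

$$q\,\Phi_K^\top\big\{dF+[\mathcal L(D,\Theta)+DBK+K^\top B^\top D]ds\big\}\Phi_K.\tag{18}$$

Put

$$\Psi(\Gamma,K)=(B^\top\Gamma+S)^\top K+K^\top(B^\top\Gamma+S)+K^\top RK.$$

Let $\Gamma^K$ solve the linear equation obtained from (17) by replacing $-\mathcal R(\Gamma)$ with $\Psi(\Gamma,K)$. By (18),

$$\langle\Gamma^K(s)\xi,\xi\rangle=\mathcal Q_s(\xi,KX_1).\tag{19}$$

The conditional moment bounds on $\int|k|^2dr$ show that $\Gamma^K$ is bounded.

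**Step 2: each $\Gamma^K$ is a super-jet.** Let $N$ be a bounded progressive matrix that vanishes where $\delta$ is below some positive constant. For small $\xi$, use the initial state $x+\xi$ and the admissible control $\bar u+N\xi$. Let $X_1$ solve (10) with $X_1(t)=\xi$ and $v=N\xi$.

By interiority and (6), $H_u=0$. Equation (5) then shows that $\sup|\tilde Y|$ and $(\int|\tilde Z|^2dr)^{1/2}$ are $O(|\xi|^2)$ in every $L^a(\Omega)$. Hence $(\hat X,\hat Y,\hat Z)=EX_1+O(|\xi|^2)$ in the corresponding norms. Write the remainders in (5) in integral form. The second derivatives are bounded and continuous, so dominated convergence gives, for each $s$,

$$\hat Y(s)=\langle p(s),\hat X(s)\rangle+\tfrac12\mathcal Q_s(X_1(s),N\xi)+o(|\xi|^2)\quad\text{in }L^1(\Omega).\tag{20}$$

Taking $s=t$ shows that the quadratic form $\xi\mapsto\mathcal Q_t(\xi,N\xi)$ defines a super-jet at $(t,x)$. Apply this to

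$$N_l=K\Phi_K\mathbf 1_{\{|K\Phi_K|\le l,\ \delta\ge1/l\}}\tag{21}$$

and let $l\to\infty$. By (19) and closedness, $(p(t),\Gamma^K(t))\in D_x^{2,+}V(t,x)$.

Since $\bar Y(s)=V(s,\bar X(s))$, the control $\bar u$ is optimal for $(s,\bar X(s))$ under the regular conditional probability given $\mathcal F_s$. The same argument therefore gives

$$(p(s),\Gamma^K(s))\in D_x^{2,+}V(s,\bar X(s))\quad\text{a.s., for each }s.\tag{22}$$

For $s\ge s_0$ we also have

$$V(s,\bar X(s)+y)\ge V(s,\bar X(s))+\langle p(s),y\rangle-|y|\mu(|y|).$$

Compare this with (22) at a countable dense set of times, and use the continuity of $\Gamma^K$. Almost surely on $\Omega_{s_0}$,

$$\Gamma^K(s)\ge-2\ell I\quad\text{for all }s\in[s_0,T].\tag{23}$$

This bound does not depend on $K$.

**Step 3: iteration.** We use the quasi-linearization of [14], [20]. Put

$$K_0=0,\qquad\Gamma_i=\Gamma^{K_i},\qquad K_{i+1}=-R^{-1}(B^\top\Gamma_i+S).$$

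Each $K_i$ is bounded, and

$$\Psi(\Gamma_i,K_i)-\Psi(\Gamma_i,K_{i+1})=(K_i-K_{i+1})^\top R(K_i-K_{i+1})\ge0.$$

Applying (18) to $\Gamma_i-\Gamma_{i+1}$ with feedback $K_{i+1}$ gives $\Gamma_{i+1}\le\Gamma_i\le\Gamma_0=P$. By (23), on $\Omega_{s_0}$ the sequence is pathwise uniformly bounded on $[s_0,T]$. It decreases there to a limit $\Gamma$.

Let $\tau_\lambda=\inf\{s\ge s_0:|\Gamma_i(s)|>\lambda\text{ for some }i\}\wedge T$. On the $\mathcal F_{s_0}$-event $\Omega_{s_0}\cap\{\sup_i|\Gamma_i(s_0)|\le\lambda\}$, all iterates are bounded by $\lambda$ on $[s_0,\tau_\lambda]$. There $\Gamma_i(\tau_\lambda)\to\Gamma(\tau_\lambda)$ and $\Psi(\Gamma_i,K_i)\to-\mathcal R(\Gamma)$ boundedly.

The $L^2$ stability estimate for backward equations shows that $(\Gamma_i,\Theta_i)$ converges on this interval to a solution of the dynamics in (17), with $\Gamma$ continuous. For almost every point of $\Omega_{s_0}$, the localizing event occurs and $\tau_\lambda=T$ once $\lambda$ is large. This proves existence. The super-jet property follows from (22) and closedness.

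**Step 4: the accessory value.** By (19), the essential infimum is at most $\langle\Gamma(s)\xi,\xi\rangle$. Conversely, fix $v$. Completing the square shows that $q\langle\Gamma X_1,X_1\rangle$ plus the accumulated $q$-weighted running cost is a local submartingale. Because $\Gamma\le P\le CI$, it is bounded above by an integrable variable. Fatou's lemma gives $\langle\Gamma(s)\xi,\xi\rangle\le\mathcal Q_s(\xi,v)$. $\square$

The next result needs neither controllability nor interiority.

**Theorem 3.4** (the classical relations). *Let (H1), (H2) hold. For each $t$ there is a Lebesgue null set $\mathcal N_t\subset\mathbb R^n$ with the following property. If $x\notin\mathcal N_t$ and $\bar u$ is optimal for $(t,x)$, then for $s=t$ and for almost every $s\in[t,T]$, almost surely, $V(s,\cdot)$ is twice differentiable at $\bar X(s)$. Moreover, both relations in (1) hold for almost every $s$, almost surely.*

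*Proof.* **Step 1: approximate flows do not concentrate mass.** We use a one-sided divergence bound, as in the theory of transport equations; see [15]. Let $V^\eta$ and $G^\eta$ be mollifications at scale $\eta\le1$ in the variables other than time. Put

$$F^\eta(s,y)=G^\eta(s,y,V^\eta(s,y),V_x^\eta(s,y)).$$

Let $X^{\eta,x}$ solve $dX=F^\eta(s,X)ds+\sigma(s,X)dW$ with $X(t)=x$.

The matrix $G_\pi^\eta$ is symmetric, nonpositive and bounded, while $V_{xx}^\eta\le2LI$. Hence $\operatorname{tr}(G_\pi^\eta V_{xx}^\eta)\ge-C$. The other terms of $\operatorname{div}F^\eta$ are bounded, so

$$\tfrac12\sum_{i,j}\partial_i\partial_j(\sigma\sigma^\top)_{ij}-\operatorname{div}F^\eta\le C$$

uniformly in $\eta$. Integrating the backward Kolmogorov equation over $\mathbb R^n$ and applying Gronwall's lemma gives

$$\int\mathbb E\,g(X^{\eta,x}(s))\,dx\le C\int g(y)\,dy,\qquad0\le g\in C_c^\infty.\tag{24}$$

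To justify this calculation, first mollify $\sigma$, which keeps the constant uniform. Then pass to the limit by Fatou's lemma with $\eta$ fixed.

**Step 2: they converge to the optimal trajectory.** Suppose $V(t,\cdot)$ is twice differentiable at $x$. Then (11) holds a.s. with $s_0=t$. Since $V_x^\eta(s,y)$ averages gradients at points within $\eta$ of $y$,

$$|F^\eta(s,y)-G(s,\bar X,V(s,\bar X),p)|\le Cw(|y-\bar X(s)|+\eta),$$

where again $w(\rho)=\rho+\mu(\rho)$. Repeat the proof of Theorem 3.2 with $X^{\eta,x}$ in place of $X'$. The bound (16) is uniform in $\eta$. So Lemma 2.3 gives $\sup_s|X^{\eta,x}(s)-\bar X(s)|\to0$ in probability.

Let $\mathcal E$ be the Borel set of those $x$ for which $X^{1/i,x}$ converges uniformly in probability as $i\to\infty$, and call the limit $X^x$. By (24) and Fatou's lemma, the measure $\int_{\mathcal E}\mathbf P(X^x(s)\in\cdot)\,dx$ is at most $C$ times Lebesgue measure.

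The set of $(s,y)$ at which $V(s,\cdot)$ is not twice differentiable is Borel, and its $s$-sections are null by Proposition 2.2. By Fubini's theorem, for almost every $x\in\mathcal E$ the point $(s,X^x(s))$ avoids this set for almost every $(s,\omega)$. Let $\mathcal N_t$ consist of the exceptional $x\in\mathcal E$ and the points where $V(t,\cdot)$ is not twice differentiable. This proves the first assertion, and $p=V_x$ follows from (9).

**Step 3: the martingale term.** Write $\Xi(s)=V_{xx}(s,\bar X(s))$. For $s\ge t+h$, reverse the signs of the increments of $W$ after $s-h$. Let $(X^*,p^*)$ be the functional $(\bar X(s),p(s))$ evaluated on this new Brownian motion. Equality in law gives $p^*\in D_x^{1,+}V(s,X^*)$.

Put $N_h=h^{-1/2}(W(s)-W(s-h))$. Itô's isometry and the $L^2$-continuity of translations give

$$\begin{aligned}\bar X(s)-X^*&=2\sqrt h\,\sigma(s-h)N_h+o(\sqrt h),\\ p(s)-p^*&=2\sqrt h\,k(s-h)N_h+o(\sqrt h),\end{aligned}$$

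with remainders understood in $ds\otimes\mathbf P$-measure. By Proposition 2.2, in the same sense,

$$p(s)-p^*=\Xi(s)(\bar X(s)-X^*)+o(\sqrt h).$$

Also $\Xi(s)-\Xi(s-h)\to0$ in measure. Therefore $(k-\Xi\sigma)(s-h)N_h\to0$ in measure. The vector $N_h$ is standard Gaussian and independent of $\mathcal F_{s-h}$, so this forces $k=\Xi\sigma$ almost everywhere. $\square$

**Theorem 3.5** (dynamics of the Hessian). *In the setting of Theorem 3.4, let $x\notin\mathcal N_t$ and let $\bar u$ be interior. Then $V_{xx}(s,\bar X(s))$ agrees $ds\otimes\mathbf P$-a.e. with a càdlàg semimartingale $\Xi\le\Gamma\le P$ satisfying*

$$-d\Xi=[\mathcal L(\Xi,\Theta')+Q-\mathcal R(\Xi)]ds-d\Lambda-\sum_j\Theta'^jdW^j,\qquad\Xi(T)=\phi_{xx}.\tag{25}$$

*Here $\int_t^T|\Theta'|^2ds<\infty$ a.s., and $\Lambda$ is predictable and nondecreasing in the order of symmetric matrices.*

*Proof.* Let $\mathbb T$ be the set of times at which $\Xi(s)=V_{xx}(s,\bar X(s))$ exists a.s. It has full measure and contains $t$ and $T$.

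Use the perturbation in (20) with $\varepsilon\xi$ in place of $\xi$, and let $\Delta^\varepsilon$ be its gap. For $s\in\mathbb T$, in probability,

$$2\varepsilon^{-2}\Delta^\varepsilon(s)\to\mathcal Q_s(X_1(s),N\xi)-\langle\Xi(s)X_1(s),X_1(s)\rangle.$$

Both backward solutions used in (8) converge to $(\bar Y,\bar Z)$, so $\gamma_{s,r}\to q(r)/q(s)$ in probability. Apply Fatou's lemma in (8). Apply it again as $l\to\infty$ with $N=N_l$ from (21). It follows that

$$M^K=q\,\Phi_K^\top(\Gamma^K-\Xi)\Phi_K$$

is a nonnegative matrix supermartingale on $\mathbb T$, with finite initial value.

The right-continuous regularization of $M^K$ agrees with $M^K$ a.s. at all but countably many times of $\mathbb T$. Regularizing $M^0$ thus defines a càdlàg version of $\Xi$, for which each $M^K$ is a supermartingale. The Doob–Meyer decomposition of $M^0$, martingale representation and (18) give

$$-d\Xi=[\mathcal L(\Xi,\Theta')+Q]ds-dA-\sum_j\Theta'^jdW^j,$$

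with $A$ predictable and nondecreasing.

By (18), the finite variation part of $M^K$ has differential $-q\Phi_K^\top(dA+\Psi(\Xi,K)ds)\Phi_K$. Hence the density $\dot A$ of the absolutely continuous part of $A$ satisfies $\dot A\ge-\Psi(\Xi,K)$. This holds almost everywhere for all constant rational matrices $K$ at once, and so for all matrices $K$. The pointwise choice $K=-R^{-1}(B^\top\Xi+S)$ gives $\dot A\ge\mathcal R(\Xi)$. Take $d\Lambda=dA-\mathcal R(\Xi)ds$. Finally, $\Xi\le\Gamma$ follows from the super-jet property in Theorem 3.3. $\square$

The inequality $\Xi\le\Gamma$ can be strict for every initial state, even with a coercive second variation.

**Example 3.1.** Let $n=d=m=1$, $t=0$, $T=2$ and $U=[-2,2]$. Consider

$$dX=u\,ds+\sigma(s)dW,\qquad J=\mathbb E\Big[\int_0^2\tfrac12u^2ds+\phi(X(2))\Big].$$

Here $\sigma$ is smooth, positive on $[0,1)$ and zero on $[1,2]$. The function $\phi$ is smooth and satisfies $\phi(x)\ge-|x|$, with equality for $|x|\ge\frac12$. Both (H1) and (H2) hold.

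From $(1,x)$, a control with $\int_1^2u\,ds=a$ costs at least $\frac12a^2-|a|-|x|$. So $V(1,x)=-|x|-\frac12$, and for $x\ne0$ the only optimal control is $u\equiv\operatorname{sgn}x$. For $s\le1$ it follows that

$$V(s,x)=\inf_u\mathbb E\Big[\int_s^1\tfrac12u^2dr-|X(1)|\Big]-\tfrac12.$$

This function is concave and $1$-Lipschitz in $x$, and $V+|x|$ is bounded. On $[0,1)\times\mathbb R$ it solves

$$V_s+\tfrac12\sigma^2V_{xx}-\tfrac12V_x^2=0.$$

The equation is uniformly parabolic on each $[0,s_1]$ with $s_1<1$. Hence $V$ is smooth there, with $V_{xx}$ bounded.

The function $g=-V_{xx}\ge0$ satisfies $g_s+\frac12\sigma^2g_{xx}-V_xg_x=-g^2\le0$. If $g$ vanished at one point, the strong maximum principle would make $V(s,\cdot)$ affine at later times $s<1$. That contradicts the boundedness of $V+|x|$. Therefore $V_{xx}<0$ on $[0,1)\times\mathbb R$.

The bounded feedback $\bar u=-V_x$ gives a unique strong solution on $[0,1)$, which extends continuously to $s=1$. Continue it with $\bar u=\operatorname{sgn}\bar X(1)$, taking $\operatorname{sgn}0=1$. By Itô's formula this control is optimal, and it is interior. Theorem 3.1 shows that $\bar X(1)\ne0$ a.s., so it is the unique optimal control.

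Since $|\bar X(2)|\ge1$, we have $\phi_{xx}(\bar X(2))=0$. Thus $\mathcal Q_s(\xi,v)=\mathbb E_s\int_s^2v^2dr$. For every initial state,

$$V_{xx}(s,\bar X(s))<0=\Gamma(s)=P(s),\qquad0\le s<1.$$

So property (e) fails. The curvature of $V$ comes from the kink of $V(1,\cdot)$, which the trajectory almost surely misses and the second variation does not detect.

## IV. CONCLUDING REMARKS

Under (H1), the inclusions (2) are equalities once the linearized system is controllable. Under (H2) as well, optimal trajectories then do not cross, and those with interior controls have no conjugate points. For almost every initial state, (H1) and (H2) restore both relations in (1) at almost every time. Example 3.1 shows that the accessory problem in general gives only an upper bound for the Hessian.

Two questions are left open. We do not know whether the process $\Lambda$ in (25) can be nonconstant, or whether a gap between $\Xi$ and $\Gamma$ always comes from a strict local martingale. Nor do we know whether, in the controllable case, twice differentiability along the trajectory holds from every initial state.
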